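\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\err}{err}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ent}{\mathbb{H}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\ind}{\mathbf{1}}

\title{Learning Set Functions at the Fixed Point:\\ Identification, Universality, and the Price of Uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}

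\begin{document}
\maketitle

\begin{abstract}
\citet{ou2022} and \citet{ozcan2025} learn a set function from optimal subsets by training a mean-field fixed point to match them. The condition under which this fixed point is known to be unique keeps the loss close to that of random guessing, and no guarantee relates the loss to the maximizers of the learned function. We determine what the method can learn, and at what cost. First, if the loss at every fixed point is below $c/\log^2 n$, where $n$ bounds the size of the ground set and $c$ is an absolute constant, then the observed subset is the exact maximizer of the learned function. Second, a model whose iterations converge to a unique fixed point can fit a dataset to arbitrarily small loss if and only if the dataset comes from an optimal subset oracle. Third, we find the optimal rate for every such dataset. Among functions of range $B$ with unique fixed points, the least loss is $e^{-\Theta(B)}$ if $r=1$ and $\Theta(B^{-1/(r-1)})$ if $r\ge2$, where the integer $r$ is an explicit measure of complementarity in the data. Without uniqueness the loss can always be exponentially small in $B$.
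\end{abstract}

\section{Introduction}

In product recommendation, anomaly detection, and compound selection, one observes which subset was picked from a set of options, but not the utility of any subset. \citet{ou2022} model such data as the output of an \emph{optimal subset oracle} and aim to recover a utility whose maximizers are the observed subsets. Since the likelihood is intractable, they run a few mean-field iterations and minimize the cross-entropy of the resulting marginals. \citet{ozcan2025} run the iterations to convergence and differentiate implicitly at the limit. They prove that the limit exists and is unique when the function is bounded in absolute value by the reciprocal of the number of options.

This leaves open whether the method learns a set function at all. The loss involves only a product approximation of the model, so a small loss need not say anything about the maximizer. Moreover, uniqueness is obtained by making the function small, whereas reproducing a deterministic oracle requires it to be large. It is not clear that a model can have both a unique fixed point and a small loss, except for very simple oracles.

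We answer both questions. The first answer is that excluding bad fixed points is what makes the loss a valid surrogate for learning the utility. The second is that they can be excluded for every oracle, at a cost that we compute up to constants depending on the data. Our contributions are as follows:
\begin{itemize}
\item We prove that if every fixed point has loss at most $c/\log^2 n$, then the observed subset is the unique maximizer of the learned function (Thm.~\ref{thm:ident}). No assumption is made on the size or structure of the function. This gives a generalization bound for the learned utility. The dependence on $n$ is optimal up to the power of the logarithm.
\item For every dataset produced by an optimal subset oracle, we construct a deep set with arbitrarily small loss whose fixed-point iterations converge from every starting point (Thm.~\ref{thm:upper}). No other dataset admits such models.
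\item We associate an integer $r$ with every such dataset, and prove that the range needed for loss $\epsilon$ with unique fixed points is
\[
\Theta(\log(1/\epsilon))\ \text{ if } r=1,\qquad \Theta(\epsilon^{-(r-1)})\ \text{ if } r\ge 2
\]
(Thms.~\ref{thm:upper}--\ref{thm:main}). Exact likelihood, and three unrolled iterations, need only range $O(\log(1/\epsilon))$. Hence uniqueness is exponentially more expensive precisely when $r\ge2$.
\end{itemize}

Sec.~\ref{sec:related} reviews earlier work and Sec.~\ref{sec:setup} describes the setting. Our results are stated in Sec.~\ref{sec:approach} and illustrated in Sec.~\ref{sec:examples}, and Sec.~\ref{sec:conclusion} concludes. The appendix contains the proofs.

\section{Related Work}\label{sec:related}

\paragraph{Learning Set Functions from Optimal Subsets.}
The objective that we study is due to \citet{ou2022}, who point out that it does not bound the log-likelihood. Its implicit form is due to \citet{ozcan2025}, which is the closest work to ours. \citet{xie2024} let the network depend on the ground set as well. \citet{shi2026} replace the multilinear extension with a learned relaxation, and prove stationarity and an approximation ratio for the inner maximization under weak DR-submodularity. These convergence and approximation guarantees concern inference with a given function. Ours concern the function that minimizing the loss produces.

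\paragraph{Learning with Approximate Inference.}
Losses on approximate marginals were developed by \citet{domke2013}. Approximate inference is known to change what can be learned: \citet{kulesza2007} show this for structured prediction, and \citet{pitkow2011} and \citet{heinemann2011} exhibit marginals that are out of reach of the Bethe approximation. \citet{blondel2022} prove calibration for energy networks trained with generalized Fenchel--Young losses. We know of no earlier calibration result for the cross-entropy of mean-field fixed points.

\paragraph{Well-Posed Implicit Layers.}
Uniqueness in equilibrium models \citep{bai2019} is usually enforced by contraction or monotonicity \citep{winston2020}. For mean-field and logit maps with pairwise interactions, see \citet{jain2018}, \citet{feng2023}, and \citet{wang2026}. \citet{liu2025} show that general contractive operators can express all locally Lipschitz maps on a bounded domain. Our operators are more constrained, because a single set function generates the operators of all ground sets. This constraint is the source of our lower bounds.

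\paragraph{Revealed Preference and LP-Type Problems.}
It is classical that choices come from a utility when the revealed preference relation is acyclic \citep{richter1966}. Our construction starts from a lower envelope in the spirit of \citet{afriat1967}. For a fully observed oracle, $r=1$ is the expansion axiom $\hat\gamma$ of \citet{brandt2011}, who relate it to the uniqueness of a discrete stable set. It is also the locality axiom of LP-type problems \citep{sharir1992,gartner2008}, and our convergence argument resembles the addition of violated constraints in the algorithm of \citet{clarkson1995}. These works do not consider mean-field inference or rates.

\section{Problem Setup}\label{sec:setup}

Let $\Omega$ be a finite universe of items. A dataset $\D=\{(S_a,V_a)\}_{a=1}^N$ consists of nonempty \emph{ground sets} $V_a\subseteq\Omega$ of size at most $n$ and \emph{labels} $S_a\subseteq V_a$. A model is a function $F:2^\Omega\to\mathbb R$. As in the deep set architecture \citep{zaheer2017} used by \citet{ou2022} and \citet{ozcan2025}, the value $F(S)$ does not depend on the ground set. A set is \emph{admissible} if it lies in some $V_a$, and $\range(F)$ is the difference between the largest and smallest values of $F$ on admissible sets. We write $S+i=S\cup\{i\}$ and $S-i=S\setminus\{i\}$. Logarithms are natural, and throughout
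\[
\lambda=2+\log n,\qquad \epsilon_0=\frac1{200\lambda^2}.
\]

\subsection{Mean-Field Inference and the Loss}

Fix a ground set $V$. For $\bpsi\in[0,1]^V$, let $q(S;\bpsi)=\prod_{i\in S}\psi_i\prod_{i\in V\setminus S}(1-\psi_i)$, let $\Ent(\bpsi)$ be the entropy of this distribution, and let $X$ denote a sample from it. The multilinear extension of $F$ is $\tilde F(\bpsi)=\E F(X)$. Mean-field inference approximates the distribution $p_F(S\mid V)\propto e^{F(S)}$ by maximizing the evidence lower bound (ELBO)
\[
G(\bpsi)=\tilde F(\bpsi)+\Ent(\bpsi).
\]
Its stationary points are the fixed points of the map
\begin{equation}\label{eq:T}
T(\bpsi)_i=\sigma\big(\partial_i\tilde F(\bpsi)\big),\qquad \partial_i\tilde F(\bpsi)=\E[F(X+i)-F(X-i)],
\end{equation}
where $\sigma(x)=1/(1+e^{-x})$. The \emph{fixed-point iterations} are $\bpsi^{(k+1)}=T(\bpsi^{(k)})$.

The loss of $\bpsi$ for the label $S$ is $\ell(\bpsi;S)=-\log q(S;\bpsi)$. An implicit layer is specified by its equation rather than by a solver, so we charge a model for its worst fixed point:
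\begin{equation}\label{eq:loss}
\ell_F(S,V)=\max_{\bpsi=T(\bpsi)}\ell(\bpsi;S),\qquad \Loss(F)=\frac1N\sum_{a=1}^N\ell_F(S_a,V_a).
\end{equation}
The fixed points form a nonempty compact subset of $(0,1)^V$, so the maximum exists. When they are unique, $\Loss$ is exactly the objective of \citet{ozcan2025}. Our upper bounds are attained with unique fixed points, and our lower bounds do not assume uniqueness.

\subsection{Rationalizable Data and Complementarity}

The dataset is \emph{rationalizable} if it comes from an optimal subset oracle, i.e., if there is a utility $U:2^\Omega\to\mathbb R$ such that each $S_a$ is the unique maximizer of $U$ over the subsets of $V_a$. A \emph{conflict} is a pair $(L,b)$, where $L$ is a label with $L\subseteq V_b$ and $L\ne S_b$. In this case we write $L\prec S_b$. For rationalizable data the relation $\prec$ is acyclic. The \emph{height} $h\le N$ is then the largest number of labels in a chain $L_1\prec\dots\prec L_h$.

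\begin{definition}\label{def:order}
Let $\D$ be rationalizable. A \emph{witness} for a conflict $(L,b)$ is a set $E\subseteq V_b$ that is contained in no ground set with label $L$. The \emph{complementarity order} $r$ of $\D$ is the least positive integer such that every conflict has a witness of size at most $r$.
\end{definition}

The set $V_b$ is always a witness, since $V_b\subseteq V_a$ and $S_a=L$ would give $L\prec S_b\prec L$. Thus $r\le n$. Informally, $r$ is the number of items that must be offered together before the oracle abandons an earlier choice.

\subsection{Challenges}\label{sec:challenges}

\paragraph{The usual conditions for uniqueness prevent a small loss.}
\citet{ozcan2025} assume $|\tilde F|<1/|V|$. Then $|\partial_i\tilde F|\le2/|V|$, and the inequality $\log(1+e^{-x})\ge\log2-x/2$ gives a loss of at least $|V|\log2-1$. The ranking of the marginals may still be useful, but the loss is within one nat of random guessing.

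Requiring only a concave ELBO does not resolve this. Consider the pairs $(\{1\},\{1\})$ and $(\{2\},\{1,2\})$. Concavity at $\frac12\ind$ forces $|\partial_1\partial_2\tilde F|\le4$, so the logits of item $1$ in the two ground sets differ by at most $4$. The two losses then sum to at least $2\log(1+e^{-2})>1/4$.

\paragraph{A small loss at one fixed point does not identify the maximizer.}
Let $V=\{1,2,3\}$ and $F(S)=c\,(7\cdot\ind[S=V]-2|S|)$ with $c>0$. From the standard initialization $\bpsi^{(0)}=\frac12\ind$, the iterates decrease to a fixed point whose logits are at most $-c/4$. Its loss for the label $\emptyset$ is at most $3e^{-c/4}$, although $F(V)>F(\emptyset)$.

\section{Our Approach}\label{sec:approach}

We first show that the loss in Eq.~\eqref{eq:loss} identifies maximizers. We then construct models for which it is small, and finally show that their range is optimal.

\subsection{A Small Loss Identifies the Maximizer}

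\begin{theorem}\label{thm:ident}
Let $F$ be any set function, let $1\le|V|\le n$, and let $S^*\subseteq V$. If $\ell_F(S^*,V)\le\epsilon\le\epsilon_0$, then every other $S\subseteq V$ satisfies
\[
F(S^*)-F(S)>\frac{3}{8\lambda}\log\frac{\epsilon_0}{\epsilon}\ \ge0 .
\]
\end{theorem}

The proof is in App.~\ref{app:ident}. It shows that the ELBO is low on an entire $\ell_1$ sphere around $S^*$. A competing set with a high value would then create a second local maximum beyond this sphere. The threshold $\epsilon_0$ cannot be replaced by a constant, or by anything larger than $O(\log\log n/\log n)$ (App.~\ref{app:dimension}).

Since Thm.~\ref{thm:ident} concerns one ground set at a time, it also covers models that depend on $V$. It further applies to noisy data, as follows. For a distribution over pairs $(S^*,V)$ with $1\le|V|\le n$, let $\err(F)$ be the probability that $S^*$ is not the unique maximizer of $F$ over the subsets of $V$.

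\begin{corollary}\label{cor:gen}
Every $F$ satisfies $\err(F)\le200\lambda^2\,\E\,\ell_F(S^*,V)$. Moreover, let $\mathcal F$ be a class of set functions whose comparisons $(S,S')\mapsto\ind[F(S')\ge F(S)]$ have VC dimension $d$, and let $\D$ be an i.i.d.\ sample. With probability at least $1-\xi$, every $F\in\mathcal F$ satisfies
\[
\err(F)\le200\lambda^2\,\Loss(F)+\sqrt{\frac{32\,(d\log(2^nN+1)+\log(8/\xi))}{N}} .
\]
\end{corollary}

\subsection{Every Oracle Can Be Fitted with a Unique Fixed Point}\label{sec:construction}

Let $\D$ be rationalizable. For a label $L$, let $\rho(L)\in\{0,\dots,h-1\}$ be one less than the largest number of labels in a chain ending at $L$. We say that the pair $a$ \emph{covers} $S$ if $S_a\subseteq S\subseteq V_a$. For admissible $S$, define
\begin{equation}\label{eq:W}
w(S)=\min_{a:\,S\subseteq V_a}\rho(S_a),\qquad
W(S)=n\,w(S)+\begin{cases}n&\text{if some pair covers }S,\\ |S|&\text{otherwise.}\end{cases}
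\end{equation}
The function $W$ is monotone and takes values in $\{0,\dots,nh\}$. Among the subsets of $V_a$, it is maximized exactly by the supersets of $S_a$ (Lemma~\ref{lem:W}). Given a target loss $\epsilon\in(0,1]$, our model is
\begin{equation}\label{eq:model}
F(S)=M\,W(S)-\beta|S|,\qquad\text{where}\quad \beta=\log\frac{3n}{\epsilon},\quad M\ge16\log\frac{9n^2h}{\epsilon}.
\end{equation}

\begin{theorem}\label{thm:upper}
Let $\D$ be rationalizable with complementarity order $r$ and height $h$. The model in Eq.~\eqref{eq:model} has range at most $2nhM$. It is computed by a deep set with one-hot item embeddings and two hidden ReLU layers, of widths $2N+1$ and $h+1$. The following hold for every pair of $\D$.
\begin{enumerate}
\item[(a)] If $M\ge2n^r\max\{\beta,(3n/\epsilon)^{r-1}\}$, then the fixed point is unique and has loss at most $\epsilon$. The matrix $I-\partial T$ is invertible there, so implicit differentiation applies.
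\item[(b)] If $M\ge4n\beta\,(5n^2/\epsilon)^{r-1}$, then the iterations converge geometrically to a unique fixed point from every starting point. All iterates with $k\ge nh+3$ have loss at most $\epsilon$.
\item[(c)] If $M\ge2^{n+1}\beta$, then the iterations started at $\frac12\ind$ converge, and all iterates with $k\ge3$ have loss at most $\epsilon$. The exact negative log-likelihood $-\log p_F(S_a\mid V_a)$ is also at most $\epsilon$.
\end{enumerate}
\end{theorem}

The proof is in App.~\ref{app:upper}. The model is far from the small-function regime, and no global contraction is used. Instead, every item keeps a probability of order $e^{-\beta}$ or more. An item in a witness of size $r$ sees the other $r-1$ items with probability of order $e^{-\beta(r-1)}$ or more. Once $M$ compensates for this factor, the witness amplifies itself and destroys the spurious fixed point.

\subsection{The Price of Uniqueness}

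No other model has a substantially smaller range.

\begin{theorem}\label{thm:lower}
Suppose that $\ell_F(S_a,V_a)\le\epsilon\le\epsilon_0$ for all $a$. Then $\D$ is rationalizable, with utility $F$, and
\begin{equation}\label{eq:low1}
\range(F)\ge\frac{3h}{8\lambda}\log\frac{\epsilon_0}{\epsilon}.
\end{equation}
If in addition $r\ge2$ and $\epsilon\le\epsilon_0/(2n)$, then
\begin{equation}\label{eq:low2}
\range(F)\ge\frac{r!}{(81\,n\lambda\epsilon)^{r-1}}.
\end{equation}
\end{theorem}

The proof is in App.~\ref{app:lower}. It shows that a model of smaller range, if it fits the ground sets with some label $L$, must have a local maximum of the ELBO near $L$ in a ground set where $L$ is the wrong answer.

Thms.~\ref{thm:upper} and~\ref{thm:lower} together give our main result. Let $\Loss^*(B)=\inf\{\Loss(F):\range(F)\le B\}$.

\begin{theorem}\label{thm:main}
For every dataset $\D$, as $B\to\infty$,
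\[
\Loss^*(B)=\begin{cases}
e^{-\Theta(B)}&\text{if $\D$ is rationalizable and }r=1,\\
\Theta\big(B^{-1/(r-1)}\big)&\text{if $\D$ is rationalizable and }r\ge2,\\
\Theta(1)&\text{if $\D$ is not rationalizable,}
\end{cases}
\]
with constants that depend on $\D$. The same holds if the infimum is restricted to models with a unique fixed point on every ground set of $\D$.
\end{theorem}

\begin{proof}
For the lower bounds, every pair has loss at most $N\Loss(F)$, so we may apply Thm.~\ref{thm:lower} with $\epsilon=N\Loss(F)$ whenever this is small enough. In particular, $\Loss(F)>\epsilon_0/N$ for all $F$ if $\D$ is not rationalizable. For the upper bounds, take the least $M$ allowed by Eq.~\eqref{eq:model} and Thm.~\ref{thm:upper}(a). The range is then $O(\log(1/\epsilon))$ if $r=1$ and $O(\epsilon^{-(r-1)})$ if $r\ge2$. In the third case take $F=0$.
\end{proof}

The same proof applies to the population loss of any distribution over pairs, with $\D$ its support and $1/N$ replaced by its smallest probability.

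\subsection{Complexity}

For $r=1$, Thm.~\ref{thm:upper}(b) gives a globally convergent model of range $O(n^2h\log(nh/\epsilon))$ with an absolute constant. By Eq.~\eqref{eq:low1}, the linear dependence on $h$ is necessary. For $r\ge2$, convergence of the undamped iterations from every starting point costs at most a factor $O(\log(1/\epsilon))$ more than uniqueness, for fixed data.

Lower bounds on the range translate into lower bounds on the weights. A fixed ReLU architecture of depth $k$ with parameters bounded by $\omega\ge1$ has range $O(\omega^k)$. For $r\ge2$ it therefore needs $\omega=\Omega(\epsilon^{-(r-1)/k})$ to reach loss $\epsilon$ with unique fixed points. If the loss at the fixed points found during training decays faster than this permits, the model must have other, worse fixed points.

\section{Examples}\label{sec:examples}

The exponent in Thm.~\ref{thm:main} has a description in terms of local search, which does not involve mean-field inference.

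\begin{proposition}\label{prop:order}
Let $\D$ be rationalizable.
\begin{enumerate}
\item[(i)] The order $r$ is the least $k\ge1$ for which some utility $U$ has the following property: for every $a$ and every $S\subseteq V_a$ other than $S_a$, there is $S'\subseteq V_a$ with $|S\triangle S'|\le k$ and $U(S')>U(S)$.
\item[(ii)] Suppose that $\D$ contains the oracle's answer $S^*(V)$ for every nonempty $V\subseteq\Omega$. Then $r=1$ if and only if $S^*(V)=S^*(V')$ implies $S^*(V\cup V')=S^*(V)$.
\end{enumerate}
\end{proposition}

The proof is in App.~\ref{app:order}. Note also that removing pairs from a dataset cannot increase $r$.

\paragraph{Substitutes.}
An oracle is \emph{substitutable} if a chosen item stays chosen when other options are removed. Selecting the top $k$ items by a fixed score is an example. If $S^*(V)=S^*(V')=L$, substitutability gives $S^*(V\cup V')\subseteq L\subseteq V$, and hence $S^*(V\cup V')=L$. So $r=1$, and the optimal loss decays exponentially.

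\paragraph{Bundles.}
Let $|\Omega|=k\ge2$, with $U(\Omega)=1$ and $U(S)=-|S|$ otherwise, and observe all ground sets. The oracle picks everything from $\Omega$ and nothing from any smaller ground set. The only witness is $\Omega$, so $r=k$. Already for two complementary items, the optimal loss is $\Theta(1/B)$.

\paragraph{Coverage.}
Submodularity does not bound $r$. Let item $i\in\{1,\dots,k\}$ cover element $i$ at cost $1/(2k)$, let item $0$ cover all $k$ elements at cost $3/4$, and let $U$ be coverage minus cost. The oracle picks $\{0\}$ whenever $0\in V\ne\Omega$, but picks $\{1,\dots,k\}$ from $\Omega$. Every witness for this conflict contains $\{1,\dots,k\}$, so $r\ge k=n-1$ when all ground sets are observed.

\paragraph{Distinct Labels.}
If the labels of a rationalizable dataset are all distinct, then any item of $V_b\setminus V_a$ is a witness for the conflict $(S_a,b)$, and $r=1$. Thus the polynomial regime arises only when the same subset is chosen from several ground sets. A small sample may have $r=1$ even though the population does not.

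\section{Conclusion}\label{sec:conclusion}

Implicit mean-field training can fit exactly the datasets that come from an optimal subset oracle. A model with a small loss at all of its fixed points is itself a utility for the data, and the range that it needs is governed by the complementarity order.

Our results concern the training objective with exact expectations in Eq.~\eqref{eq:T}. They do not address Monte Carlo error, whether gradient descent finds a good model, or how to certify that a trained network has no bad fixed point. We also leave open the exact power of $\log n$ in Thm.~\ref{thm:ident}, and whether the extra factor $\beta$ in Thm.~\ref{thm:upper}(b) is needed when $r\ge2$.

\begin{thebibliography}{99}\small
\bibitem[Afriat(1967)]{afriat1967} Afriat, S.~N. 1967. The construction of utility functions from expenditure data. \emph{International Economic Review} 8(1).
\bibitem[Bai et~al.(2019)]{bai2019} Bai, S.; Kolter, J.~Z.; and Koltun, V. 2019. Deep equilibrium models. In \emph{NeurIPS}.
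\bibitem[Blondel et~al.(2022)]{blondel2022} Blondel, M.; Llinares-L\'opez, F.; Dadashi, R.; Hussenot, L.; and Geist, M. 2022. Learning energy networks with generalized Fenchel--Young losses. arXiv:2205.09589.
\bibitem[Brandt and Harrenstein(2011)]{brandt2011} Brandt, F.; and Harrenstein, P. 2011. Set-rationalizable choice and self-stability. \emph{Journal of Economic Theory} 146(4).
\bibitem[Clarkson(1995)]{clarkson1995} Clarkson, K.~L. 1995. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{Journal of the ACM} 42(2).
\bibitem[Devroye et~al.(1996)]{devroye1996} Devroye, L.; Gy\"orfi, L.; and Lugosi, G. 1996. \emph{A Probabilistic Theory of Pattern Recognition}. Springer.
\bibitem[Domke(2013)]{domke2013} Domke, J. 2013. Learning graphical model parameters with approximate marginal inference. \emph{IEEE TPAMI} 35(10).
\bibitem[Feng et~al.(2023)]{feng2023} Feng, Z.; Winston, E.; and Kolter, J.~Z. 2023. Monotone deep Boltzmann machines. arXiv:2307.04990.
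\bibitem[G\"artner et~al.(2008)]{gartner2008} G\"artner, B.; Matou\v{s}ek, J.; R\"ust, L.; and \v{S}kovro\v{n}, P. 2008. Violator spaces: Structure and algorithms. \emph{Discrete Applied Mathematics} 156(11).
\bibitem[Heinemann and Globerson(2011)]{heinemann2011} Heinemann, U.; and Globerson, A. 2011. What cannot be learned with Bethe approximations. In \emph{UAI}.
\bibitem[Jain et~al.(2018)]{jain2018} Jain, V.; Koehler, F.; and Mossel, E. 2018. The mean-field approximation: Information inequalities, algorithms, and complexity. In \emph{COLT}.
\bibitem[Kulesza and Pereira(2007)]{kulesza2007} Kulesza, A.; and Pereira, F. 2007. Structured learning with approximate inference. In \emph{NeurIPS}.
\bibitem[Liu et~al.(2025)]{liu2025} Liu, J.; Ding, L.; Osher, S.; and Yin, W. 2025. Expressive power of implicit models: Rich equilibria and test-time scaling. arXiv:2510.03638.
\bibitem[Ou et~al.(2022)]{ou2022} Ou, Z.; Xu, T.; Su, Q.; Li, Y.; Zhao, P.; and Bian, Y. 2022. Learning neural set functions under the optimal subset oracle. In \emph{NeurIPS}.
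\bibitem[\"Ozcan et~al.(2025)]{ozcan2025} \"Ozcan, G.; Shi, C.; and Ioannidis, S. 2025. Learning set functions with implicit differentiation. In \emph{AAAI}. arXiv:2412.11239.
\bibitem[Pitkow et~al.(2011)]{pitkow2011} Pitkow, X.; Ahmadian, Y.; and Miller, K.~D. 2011. Learning unbelievable marginal probabilities. arXiv:1106.0483.
\bibitem[Richter(1966)]{richter1966} Richter, M.~K. 1966. Revealed preference theory. \emph{Econometrica} 34(3).
\bibitem[Sharir and Welzl(1992)]{sharir1992} Sharir, M.; and Welzl, E. 1992. A combinatorial bound for linear programming and related problems. In \emph{STACS}.
\bibitem[Shi et~al.(2026)]{shi2026} Shi, Y.; Ou, Z.; Wang, S.; and Bian, Y. 2026. Advancing optimal subset oracle via learning relaxation of neural set functions. arXiv:2607.11555.
\bibitem[Wang(2026)]{wang2026} Wang, T. 2026. Sharp spectral thresholds for logit fixed points. arXiv:2605.15651.
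\bibitem[Winston and Kolter(2020)]{winston2020} Winston, E.; and Kolter, J.~Z. 2020. Monotone operator equilibrium networks. In \emph{NeurIPS}.
\bibitem[Xie et~al.(2024)]{xie2024} Xie, B.; Bian, Y.; Zhou, K.; Chen, Y.; Zhao, P.; Han, B.; Meng, W.; and Cheng, J. 2024. Enhancing neural subset selection: Integrating background information into set representations. In \emph{ICLR}.
\bibitem[Zaheer et~al.(2017)]{zaheer2017} Zaheer, M.; Kottur, S.; Ravanbakhsh, S.; P\'oczos, B.; Salakhutdinov, R.; and Smola, A. 2017. Deep sets. In \emph{NeurIPS}.
\end{thebibliography}

\appendix
\section*{Appendix}

\section{Technical Preliminaries}\label{app:prelim}

Fix a ground set $V$ and a set $S\subseteq V$. The \emph{coordinates centered at $S$} are $y_i=|\psi_i-\ind[i\in S]|$, and we write $|\by|=\sum_iy_i$. The random set $Y=X\triangle S$ has distribution $q(\cdot;\by)$. Moreover, $\Ent(\by)=\Ent(\bpsi)$ and $|\by|\le\ell(\bpsi;S)$. We write $G(\by)$ for the ELBO in these coordinates.

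Let $J(\by)=\sum_iy_i\log(1/y_i)$. If $|\by|=t\in(0,1)$, then
\begin{gather}
(1-t)\prod_{i\in Y}y_i\le q(Y;\by)\le\prod_{i\in Y}y_i,\label{eq:q}\\
J(\by)\le\Ent(\by)\le J(\by)+t,\qquad J(\by)\le t\log(n/t).\label{eq:H}
\end{gather}
These follow from $\prod_i(1-y_i)\ge1-t$, from $0\le-(1-y)\log(1-y)\le y$, and from Jensen's inequality. In particular, $\Ent(\by)\le t(\lambda-1+\log(1/t))$.

\begin{lemma}\label{lem:barrier}
Every local maximizer of $G$ on $[0,1]^V$ is a fixed point of $T$. Consequently, if $0<t<1$ and $O$ is one of the regions $\{|\by|<t\}$ and $\{|\by|>t\}$, and $O$ contains no fixed point, then $G\le\max_{|\by|=t}G(\by)$ on $O$.
\end{lemma}

\begin{proof}
As a function of $\psi_i$ alone, $G$ is an affine function of slope $\partial_i\tilde F$ plus the binary entropy. It is strictly concave and is maximized at $\sigma(\partial_i\tilde F)$. This proves the first claim. Now maximize $G$ over the compact set $O\cup\{|\by|=t\}$. Since $O$ is relatively open in the cube, a maximizer in $O$ would be a local maximizer, and hence a fixed point.
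\end{proof}

\begin{lemma}\label{lem:near}
Suppose that $\ell_F(S^*,V)\le\epsilon\le\epsilon_0$, and let $\Phi=\max G$. Then
\[
0<\Phi-F(S^*)\le2\lambda\epsilon,\qquad F(S^*\triangle\{i\})-F(S^*)\le\log(4\lambda\epsilon)\quad\text{for all }i\in V.
\]
\end{lemma}

\begin{proof}
Center at $S^*$, and put $D(Y)=\Phi-F(S^*\triangle Y)$ and $u=D(\emptyset)$. For all $\by$,
\begin{equation}\label{eq:gibbs}
\Phi-G(\by)=\E_{\by}D(Y)-\Ent(\by)\ge0 .
\end{equation}
At the vertices of the cube this gives $D\ge0$. On the edge where only $y_i$ varies, the maximum of $G-\Phi$ is $\log(e^{-u}+e^{-D(\{i\})})$. Hence $u>0$ and
\begin{equation}\label{eq:edge}
e^{-D(\{i\})}\le1-e^{-u}\le u .
\end{equation}

Let $\by^*$ be a global maximizer of $G$ and let $s=|\by^*|$. It is a fixed point, so $0<s\le\epsilon\le1/5$. Equality holds in Eq.~\eqref{eq:gibbs} at $\by^*$. Keeping only the terms with $|Y|\le1$ and using Eqs.~\eqref{eq:q}, \eqref{eq:H}, and~\eqref{eq:edge}, we get
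\[
(1-s)\big(u+s\log(1/u)\big)\le\Ent(\by^*)\le s\big(\lambda-1+\log(1/s)\big).
\]
Set $v=u/s$. Dividing by $s(1-s)$ and using $s\log(1/s)\le1-s$ gives
\[
v-\log v\le\frac{\lambda-1+s\log(1/s)}{1-s}\le\frac{\lambda}{1-s}\le\frac{5\lambda}4 .
\]
Since $\log v\le v/e$, it follows that $v\le2\lambda$. Thus $u\le2\lambda\epsilon\le1$. Finally, Eq.~\eqref{eq:edge} gives $e^{u-D(\{i\})}\le e^u-1\le2u$, which is the second claim.
\end{proof}

\section{Proof of Theorem~\ref{thm:ident} and Corollary~\ref{cor:gen}}\label{app:ident}

\begin{proof}[Proof of Thm.~\ref{thm:ident}]
We keep the notation of Lemma~\ref{lem:near}, and set
\[
t=\frac1{2\lambda}\le\frac14,\qquad\alpha=4\lambda^2\epsilon=\frac{\epsilon}{50\,\epsilon_0}\le\frac1{50}.
\]
By Lemma~\ref{lem:near}, $u\le\alpha t$. Fix $\by$ with $|\by|=t$. By Eq.~\eqref{eq:H}, $J(\by)\le\frac12+\frac1e<1$.

We bound the ELBO at $\by$ by applying Eq.~\eqref{eq:gibbs} at the nearer point $\alpha\by$. Let $\Delta(\by)=\sum_{Y\ne\emptyset}q(Y;\by)D(Y)$. Then
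\[
\Delta(\alpha\by)\ge\Ent(\alpha\by)-u\ge J(\alpha\by)-\alpha t=\alpha\big(J(\by)+t\log(1/\alpha)-t\big).
\]
For $Y\ne\emptyset$, Eq.~\eqref{eq:q} gives $q(Y;\by)\ge\frac{1-t}{\alpha}\,q(Y;\alpha\by)$. Since $D\ge0$,
\[
\Delta(\by)\ge(1-t)\big(J(\by)+t\log(1/\alpha)-t\big).
\]
Therefore
\begin{align*}
\Phi-G(\by)\ge\Delta(\by)-J(\by)-t
&\ge(1-t)\,t\,\big(\log(1/\alpha)-1\big)-tJ(\by)-t\\
&\ge t\Big(\tfrac34\log(1/\alpha)-\tfrac{11}4\Big).
\end{align*}

Every fixed point has $|\by|\le\epsilon<t$, so Lemma~\ref{lem:barrier} extends this bound to the region $|\by|>t$. That region contains the vertex of every $S\ne S^*$, at which $G=F(S)$. Since $F(S^*)=\Phi-u\ge\Phi-t/50$,
\[
F(S^*)-F(S)\ge t\Big(\tfrac34\log\frac{\epsilon_0}{\epsilon}+\tfrac34\log50-\tfrac{11}4-\tfrac1{50}\Big)>\frac{3}{8\lambda}\log\frac{\epsilon_0}{\epsilon}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:gen}]
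By Thm.~\ref{thm:ident}, the indicator of an error on $(S^*,V)$ is at most $\ell_F(S^*,V)/\epsilon_0$. Taking expectations proves the first claim, and averaging over $\D$ bounds the empirical error by $200\lambda^2\Loss(F)$.

The errors on $N$ pairs are determined by at most $2^nN$ comparisons. By Sauer's lemma, $\mathcal F$ produces at most $\Pi=(2^nN+1)^d$ error patterns on them. The Vapnik--Chervonenkis inequality \citep[Thm.~12.5]{devroye1996} states that the true and empirical errors differ by more than $x$ for some $F\in\mathcal F$ with probability at most $8\Pi e^{-Nx^2/32}$. Setting this equal to $\xi$ proves the second claim.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\subsection{Structure of $W$}

If $S_a\subseteq V_b$, then $\rho(S_a)\le\rho(S_b)$, with equality only if $S_a=S_b$. This has the following consequence.
\begin{itemize}
\item[($*$)] If the pair $a$ covers $S$, then $w(S)=\rho(S_a)$, and every pair attaining the minimum in $w(S)$ has label $S_a$.
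\end{itemize}
In particular, all pairs that cover $S$ have the same label. Let $C(S)$ be this label if $S$ is covered, and let $C(S)=S$ otherwise. An item $i$ is \emph{pivotal at $S$} if $W(S+i)>W(S-i)$.

\begin{lemma}\label{lem:W}
Let $S$ be admissible.
\begin{enumerate}
\item[(i)] If $S'\subsetneq S$, then $W(S')\le W(S)$, with equality if and only if some pair covers both sets.
\item[(ii)] $W(C(S))=W(S)$, and every $i\in C(S)$ is pivotal at $S$. If $S\subseteq V_b$, then $W(S)=W(V_b)$ if and only if $S\supseteq S_b$.
\item[(iii)] If $S\subseteq V_b$ and $S\not\supseteq S_b$, then $W(S\cup E)>W(S)$ for some $E\subseteq V_b$ with $|E|\le r$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Clearly $w(S')\le w(S)$. We distinguish three cases.
\begin{itemize}
\item If $w(S')<w(S)$, then no pair covers both sets, by ($*$). Also $W(S')\le n\,w(S)<W(S)$, because $S\ne\emptyset$.
\item If $w(S')=w(S)$ and $S'$ is not covered, then $W(S')<W(S)$, because $|S'|<|S|\le n$.
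\item If $w(S')=w(S)$ and $S'$ is covered, take a pair $b$ attaining $w(S)$. It also attains $w(S')$, so $S_b\subseteq S'$ by ($*$). Thus $b$ covers both sets and $W(S')=W(S)$.
\end{itemize}

(ii) If $S$ is not covered, then $C(S)=S$ and all of its items are pivotal by (i). If $S$ is covered, then by (i) the subsets of $S$ with the same value of $W$ are exactly those that contain $C(S)$. This proves the first two claims. The last follows by applying it to $V_b$, since $C(V_b)=S_b$.

(iii) If $S$ is not covered, take $E=\{i\}$ for any $i\in S_b\setminus S$ and apply (i). Otherwise $(C(S),b)$ is a conflict, and we let $E$ be a witness of size at most $r$. A pair covering both $S$ and $S\cup E$ would have label $C(S)$ and a ground set containing $E$, so there is no such pair. Hence $S\cup E\ne S$, and (i) applies.
\end{proof}

\paragraph{Range and architecture.}
We have $\range(F)\le nhM+n\beta\le2nhM$. Sum pooling of one-hot embeddings gives the indicator vector of $S$. With $[x]_+=\max\{x,0\}$, the first hidden layer computes $|S|$ and the indicators
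\[
c_a=\big[1-|S\setminus V_a|\big]_+,\qquad d_a=\big[1-|S\setminus V_a|-|S_a\setminus S|\big]_+
\]
of the events that $S\subseteq V_a$ and that $a$ covers $S$. On admissible sets,
\[
W(S)=n\sum_{k=0}^{h-2}\Big[1-\sum_{a:\,\rho(S_a)\le k}c_a\Big]_++n-\Big[n-|S|-n\sum_ad_a\Big]_+ .
\]
The second hidden layer computes these $h$ ReLU terms and copies $|S|$.

\subsection{An Absorbing Region}

From now on, fix a pair $(S^*,V)$ of $\D$. Let $g_i(\bpsi)=\E[W(X+i)-W(X-i)]$, so that $T(\bpsi)_i=\sigma(z_i)$ with $z_i=Mg_i-\beta$. Since $W$ is monotone and integer valued,
\begin{equation}\label{eq:pivot}
g_i\ge\Prob(i\text{ is pivotal at }X).
\end{equation}
Let $\delta=e^{-M/4}$ and $Q=\{\bpsi\in[0,1]^V:\psi_i\ge1-\delta\text{ for all }i\in S^*\}$.

\begin{lemma}\label{lem:trap}
If $\Prob_{\bpsi}(X\supseteq S^*)\ge1/2$, then $T(\bpsi)\in Q$. The map $T$ sends $Q$ into itself, and $\|\partial T\|\le1/2$ on $Q$ in a weighted maximum norm. Every point of $T(Q)$ has loss at most $\epsilon$.
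\end{lemma}

\begin{proof}
Put $R=nh$ and $\kappa=nMR$. By Eq.~\eqref{eq:model}, $M\ge4\beta$ and $e^{-M/8}\le(9nR)^{-2}$. Since $M^2e^{-M/8}\le(16/e)^2<35$, we have $\kappa^2\delta\le35/81<1/2$.

By Lemma~\ref{lem:W}(ii), each $i\in S^*$ is pivotal whenever $X\supseteq S^*$. If this event has probability at least $1/2$, then $z_i\ge M/2-\beta\ge M/4$. Hence $1-\sigma(z_i)\le\delta$ and $\sigma'(z_i)\le\delta$, which proves the first claim. On $Q$ we have $\Prob(X\not\supseteq S^*)\le n\delta\le1/2$, so $T(Q)\subseteq Q$.

All first and second differences of $W$ are at most $R$ in absolute value. Those taken only in directions outside $S^*$ vanish when $X\supseteq S^*$. Therefore, on $Q$,
\[
|\partial_kg_i|\le R\quad\text{for all }i,k,\qquad g_j\le Rn\delta\ \text{ and }\ |\partial_kg_j|\le Rn\delta\quad\text{for }j,k\notin S^*.
\]
Define $\|\bv\|=\max\{\kappa\max_{i\in S^*}|v_i|,\ \max_{j\notin S^*}|v_j|\}$. If $\|\bv\|\le1$, then for $i\in S^*$ and $j\notin S^*$,
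\[
\kappa\,|(\partial T\,\bv)_i|\le\kappa\,\delta\,nMR=\kappa^2\delta\le\frac12,\qquad
|(\partial T\,\bv)_j|\le\frac14\Big(\frac{nMR}{\kappa}+nMR\cdot n\delta\Big)\le\frac12 .
\]
Finally, on $Q$ we have $z_i\ge\beta$ for $i\in S^*$, and $z_j\le\kappa\delta-\beta\le1-\beta$ for $j\notin S^*$. So the loss of $T(\bpsi)$ is at most
\[
\sum_{i\in S^*}e^{-z_i}+\sum_{j\notin S^*}e^{z_j}\le ne^{1-\beta}\le\epsilon.\qedhere
\]
\end{proof}

Since $Q$ is closed and convex, $T$ is a contraction on it. By Banach's theorem, $Q$ contains exactly one fixed point, and every trajectory that enters $Q$ converges to it geometrically. This fixed point has loss at most $\epsilon$, and $I-\partial T$ is invertible there. It remains to show that the relevant fixed points and trajectories reach $Q$.

\subsection{Part (a): Uniqueness}

\begin{proof}
Let $\bpsi$ be any fixed point, with odds $x_i=\psi_i/(1-\psi_i)=e^{Mg_i-\beta}$. For nonempty $E\subseteq V$ with $|E|\le r$, let $\mathcal S_E$ be the family of sets $S\subseteq V\setminus E$ such that every item of $E$ is pivotal at $S\cup E$. Every $S\not\supseteq S^*$ belongs to one of these families: take an inclusion-minimal $E$ in Lemma~\ref{lem:W}(iii).

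Fix $E$ and let $\pi=\Prob(X\in\mathcal S_E)$. For $S\in\mathcal S_E$, an item $i\in E$ is pivotal at both $S\cup E$ and $S\cup(E-i)$. These sets are distinct for distinct $S$, so Eq.~\eqref{eq:pivot} gives
\[
g_i\ge\pi\,(1+x_i)\prod_{j\in E-i}x_j .
\]
Choose $i\in E$ with the smallest $g_i$, and let $v=Mg_i\ge0$. Then $x_j\ge e^{v-\beta}$ for all $j\in E$. If $|E|=1$, then
\[
M\pi\le\frac{v}{1+e^{v-\beta}}\le\beta,
\]
because $v\le\beta+e^{v-\beta}$ and $\beta\ge1$. If $|E|\ge2$, then
\[
M\pi\le v\,e^{-(v-\beta)(|E|-1)}\le v\,e^{-v}e^{\beta(r-1)}\le(3n/\epsilon)^{r-1}.
\]
In both cases $\pi\le1/(2n^r)$. There are at most $n^r$ choices of $E$, so $\Prob(X\not\supseteq S^*)\le1/2$. By Lemma~\ref{lem:trap}, $\bpsi=T(\bpsi)\in Q$.
\end{proof}

\subsection{Part (b): Convergence from Every Starting Point}

We show that the median of $W(X)$ is bounded below by a level that rises at every iteration. The next lemma supplies the items that make it rise.

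\begin{lemma}\label{lem:Z}
For every $S\subseteq V$ there is $Z(S)\subseteq V$ with $W(Z(S))\ge\min\{W(S)+1,W(V)\}$ such that each $i\in Z(S)$ is pivotal at $S\cup E$ for some $E\subseteq V$ with $|E|\le r-1$. The set $E$ may depend on $i$.
\end{lemma}

\begin{proof}
If $S\supseteq S^*$, take $Z(S)=S^*$ and $E=\emptyset$. Otherwise, apply Lemma~\ref{lem:W}(iii) to $C(S)$. This gives $E_0$ with $|E_0|\le r$ and
\[
W(S\cup E_0)\ge W(C(S)\cup E_0)>W(C(S))=W(S).
\]
Let $E_1\subseteq E_0$ be inclusion-minimal with $W(S\cup E_1)>W(S)$. If $|E_1|\le r-1$, take $Z(S)=C(S\cup E_1)$, whose items are all pivotal at $S\cup E_1$. Otherwise $E_1=E_0$, and we take $Z(S)=C(S)\cup E_0$. The items of $C(S)$ are pivotal at $S$, and each $i\in E_0$ is pivotal at $S\cup(E_0-i)$ by minimality.
\end{proof}

\begin{proof}[Proof of part (b)]
We prove by induction on $k\ge1$ that
\begin{equation}\label{eq:median}
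\Prob_{\bpsi^{(k)}}\big(W(X)\ge\min\{k-1,W(V)\}\big)\ge1/2 .
\end{equation}
This is trivial for $k=1$. Assume it for $k$, and take probabilities under $\bpsi^{(k)}$.

Since $g_i\ge0$, every coordinate of $\bpsi^{(k)}$ is at least $p=\sigma(-\beta)=1/(1+3n/\epsilon)$. The law of $X\cup E$ is that of $X$ conditioned on $E\subseteq X$. Hence Eq.~\eqref{eq:pivot} gives $\Prob(i\text{ is pivotal at }X\cup E)\le p^{-|E|}g_i$. By Lemma~\ref{lem:Z} and a union bound,
\[
\Prob(i\in Z(X))\le g_i\sum_{|E|\le r-1}p^{-|E|}\le g_i\,(1+n/p)^{r-1}\le g_i\,(5n^2/\epsilon)^{r-1}.
\]

Let $A=\{i\in V:\Prob(i\in Z(X))\ge1/(2n)\}$. Then $\Prob(Z(X)\subseteq A)>1/2$. Together with Eq.~\eqref{eq:median}, this shows that some $S$ satisfies both $Z(S)\subseteq A$ and $W(S)\ge\min\{k-1,W(V)\}$. By monotonicity, $W(A)\ge\min\{k,W(V)\}$.

For $i\in A$, the assumption on $M$ gives $Mg_i\ge2\beta$, so $1-\psi_i^{(k+1)}\le e^{-\beta}\le1/(3n)$. Thus $\Prob_{\bpsi^{(k+1)}}(X\supseteq A)\ge2/3$, which completes the induction.

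Since $W(V)\le nh$, Eq.~\eqref{eq:median} with $k=nh+1$ says that $X\supseteq S^*$ with probability at least $1/2$. By Lemma~\ref{lem:trap}, $\bpsi^{(nh+2)}\in Q$, and all later iterates lie in $T(Q)$. This holds for every starting point, so the fixed point is also unique.
\end{proof}

\subsection{Part (c): Unrolled Iterations and Exact Likelihood}

\begin{proof}
At $\bpsi^{(0)}=\frac12\ind$, each $i\in S^*$ has $g_i\ge2^{-n}$, so $z_i\ge\beta$. Hence $\Prob_{\bpsi^{(1)}}(X\supseteq S^*)\ge2/3$, and $\bpsi^{(2)}\in Q$ by Lemma~\ref{lem:trap}. This proves the claim about the iterations.

For the likelihood, split the normalizing sum according to whether $S\supseteq S^*$:
\[
\frac1{p_F(S^*\mid V)}\le(1+e^{-\beta})^n+2^ne^{n\beta-M}.
\]
Since $M\ge(2n+2)\beta$ and $e^\beta\ge3$, the last term is at most $e^{-2\beta}$. Therefore $-\log p_F(S^*\mid V)\le ne^{-\beta}+e^{-2\beta}\le\epsilon$.
\end{proof}

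\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
By Thm.~\ref{thm:ident}, each label is the unique maximizer of $F$ over its ground set, so $\D$ is rationalizable. Take a chain $L_1\prec\dots\prec L_h$, and let $L_0\ne L_1$ be a subset of a ground set with label $L_1$. Thm.~\ref{thm:ident} bounds each of the $h$ differences $F(L_k)-F(L_{k-1})$ from below. Summing them gives Eq.~\eqref{eq:low1}.

Now let $r\ge2$, $\epsilon\le\epsilon_0/(2n)$, and $B=\range(F)$. Choose a conflict $(L,b)$ that has no witness of size less than $r$, and shift $F$ so that $F(L)=0$. Every $Y\subseteq V_b$ with $|Y|\le r-1$ lies in a ground set with label $L$, and that ground set also contains $L\triangle Y$. Applying Thm.~\ref{thm:ident} and Lemma~\ref{lem:near} there, with $\eta=4\lambda\epsilon<1$, we obtain
\[
F(L\triangle Y)\le\begin{cases}\log\eta&\text{if }|Y|=1,\\ 0&\text{if }|Y|\le r-1,\\ B&\text{for all }Y\subseteq V_b.\end{cases}
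\]

Set $t=81n\lambda\epsilon\le1/(4\lambda)$. Since $t/\eta=81n/4$, we have $\lambda+1\le\log(t/\eta)\le2\lambda$. It follows that
\[
t\log(1/\eta)\le t\log(1/t)+2\lambda t\le\frac1e+\frac12\le1 .
\]

Consider the ELBO of the ground set $V_b$ in coordinates centered at $L$, and let $|\by|=t$. By Eq.~\eqref{eq:q}, $\Prob(|Y|=1)\ge t(1-t)$. A union bound over sets of size $r$ gives $\Prob(|Y|\ge r)\le t^r/r!$. Using Eq.~\eqref{eq:H} for the entropy,
\begin{align*}
\frac{G(\by)}t&\le(1-t)\log\eta+\frac{Bt^{r-1}}{r!}+\lambda-1+\log\frac1t\\
&=\lambda-1-\log\frac t\eta+t\log\frac1\eta+\frac{Bt^{r-1}}{r!}\ \le\ -1+\frac{Bt^{r-1}}{r!}.
\end{align*}

Every fixed point on $V_b$ is within $\ell_1$ distance $\epsilon$ of the vertex of $S_b\ne L$, so it has $|\by|\ge1-\epsilon>t$. By Lemma~\ref{lem:barrier},
\[
0=F(L)=G(\boldsymbol 0)\le\max_{|\by|=t}G(\by).
\]
Hence $B\ge r!/t^{r-1}$, which is Eq.~\eqref{eq:low2}.
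\end{proof}

\section{Proof of Proposition~\ref{prop:order}}\label{app:order}

\begin{proof}
(i) The utility $U(S)=(n+1)W(S)-|S|$ has the property with $k=r$. Indeed, if $S\not\supseteq S_a$, add the set given by Lemma~\ref{lem:W}(iii). If $S\supsetneq S_a$, remove an item outside $S_a$.

Conversely, suppose that $U$ has the property for $k$. Then each $S_a$ is the unique maximizer of $U$ over the subsets of $V_a$. For a conflict $(L,b)$, choose $S'\subseteq V_b$ with $|S'\triangle L|\le k$ and $U(S')>U(L)$. No ground set with label $L$ contains $S'$, and all of them contain $L$. So $S'\setminus L$ is a witness, and $r\le k$.

(ii) Let $V_L$ be the union of the ground sets with label $L$. A conflict $(L,b)$ has a witness of size one if and only if $V_b\not\subseteq V_L$. If the stated implication holds, then $S^*(V_L)=L$. Every ground set between $L$ and $V_L$ then has label $L$, so $r=1$. If the implication fails for $V$ and $V'$ with common label $L$, then $L$ and $V\cup V'\subseteq V_L$ form a conflict with no witness of size one.
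\end{proof}

\section{The Threshold in Theorem~\ref{thm:ident} Must Depend on $n$}\label{app:dimension}

\begin{proposition}
For all large $n$ there is a set function $F$ on a ground set $V$ of size $n$ such that $\ell_F(\emptyset,V)=O(\log\log n/\log n)$ and $\emptyset$ is not a maximizer of $F$.
\end{proposition}

\begin{proof}
Let $V=\{0,1,\dots,m\}$ with $m=n-1$, and put $\mu=\log m$ and $\gamma=32\log\mu/\mu$. Writing $k=|S-0|$, define
\[
F(S)=\ind[0\in S]\Big(1-\frac{\mu k}4\Big)-\frac{\mu k}4-\frac{2\mu}{\gamma}\binom k2 .
\]
Then $F(\{0\})=1>F(\emptyset)$. A fixed point with $s=\sum_{i\ge1}\psi_i$ satisfies
\[
\psi_0=\sigma\Big(1-\frac{\mu s}4\Big),\qquad\psi_i=\sigma\Big(-\frac\mu4(1+\psi_0)-\frac{2\mu}\gamma(s-\psi_i)\Big)\quad(i\ge1).
\]
In particular, $\psi_i\le m^{-1/4}\le\gamma$ for $i\ge1$ and large $m$.

If $s>2\gamma$, then $\psi_i\le m^{-2}$ for all $i\ge1$, so $s\le1/m$. If $s<\gamma/8$, then $\psi_i\ge\sigma(-3\mu/4)\ge m^{-3/4}/2$ for all $i\ge1$, so $s\ge m^{1/4}/2$. Both are contradictions for large $m$. Hence $\gamma/8\le s\le2\gamma$, and $\psi_0\le e^{1-\mu\gamma/32}=e/\mu$. All coordinates are at most $1/2$, so the loss of every fixed point is at most $2(s+\psi_0)=O(\log\mu/\mu)$.
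\end{proof}

\end{document}
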